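\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\NA}{\mathit{NMVL}_A}
\newcommand{\NR}{\mathit{NMVL}_R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\lab}[2]{#1{:}#2}
\newcommand{\eps}{\varepsilon}

\title{A Linear--Exponential Dichotomy for Analytic Derivations\\
in Non-deterministic Many-valued Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the strong completeness and cut elimination theorems for
Kaminski's calculi by determining the worst-case length of analytic
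derivations in every finite non-deterministic logic. Fix the truth tables and
finitely many patterns for the assumptions. Then either every valid consequence
of size $N$ has a cut-free derivation of length $O(N)$, with resolution only on
formulas of the assumptions, or some valid consequences require length
$2^{\Omega(N)}$ even with analytic cuts and resolutions. Length $2^{O(N)}$
always suffices, and it is decidable which case holds. In counting the length,
derived sequents may be reused and a run of weakenings is one step.
\end{abstract}

\section{Introduction}

In a non-deterministic many-valued logic~\cite{AK,AL}, an entry of a truth
table is a non-empty set of values, from which a valuation may choose.
Kaminski~\cite{Kam} associates with such tables two sequent calculi, $\NA$ and
$\NR$. He proves that both are strongly complete, and that $\NR$ needs neither
cut nor resolution when there are no assumptions. Related completeness and cut
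elimination theorems are in~\cite{AK} and, for more general calculi and for
derivations from assumptions, in~\cite{AZ,BLZ}.

We prove a form of these theorems that gives, for each logic, the order of
growth of the shortest derivations. In the worst case it is bounded, linear, or
$2^{\Theta(N)}$, and a decidable algebraic condition separates the last case
from the other two. In particular, if all valid sequents of a logic have
derivations of subexponential length with analytic cuts, then they all have
cut-free derivations of linear length. The lower bound concerns analytic
derivations only. With arbitrary cuts, the classical tables already lead to the
open problem of lower bounds for Frege systems.

The general bounds that we know of for many-valued calculi are exponential
upper bounds, together with sufficient conditions of Horn type for efficient
decision procedures, cf.~\cite{CMV,GMM,LZ}. The closest result is the gap
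theorem of Atserias and Ochremiak~\cite{AO}, which rests on~\cite{BK}: the
unsatisfiable instances over a finite constraint language have polynomial
resolution refutations if the language has bounded width, and need exponential
ones otherwise. That theorem gives neither of our bounds. Its short refutations
are polynomial rather than linear, and they correspond to derivations with
cuts. Its hard instances need not be sequents, because a formula has only one
list of immediate subformulas, and all its occurrences share one
non-deterministic choice. Our main external tools are Brady's theorem on weak
consistency~\cite{Bra}, the algebraic description of bounded width, and the
size--width inequality of Ben-Sasson and Wigderson~\cite{BW}.

Section~\ref{s:main} recalls the calculi and states the theorem.
Sections~\ref{s:upper} and~\ref{s:lower} prove the linear upper bound and the
exponential lower bound. The appendix treats decidability, the optimality of
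the linear bound, and a standard probabilistic estimate.

\section{Translating truth tables to constraints}
\label{s:main}

A \emph{logic} has truth values $V=\{1,\dots,n\}$, $n\ge2$, infinitely many
atoms, and finitely many connectives. The table of an $\ell$-ary connective $*$
assigns a non-empty set $*(\bar k)\subseteq V$ to each $\bar k\in V^\ell$. We
write $*(A_1,\dots,A_\ell)$ for the union of the sets $*(\bar k)$ with
$\bar k\in\prod_jA_j$. A \emph{valuation} is a map $v$ from formulas to $V$ with
$v(*(\varphi_1,\dots,\varphi_\ell))\in *(v(\varphi_1),\dots,v(\varphi_\ell))$.
A map with this property on a set closed under subformulas extends to a
valuation.

A \emph{sequent} $\Gamma\to\Delta$ consists of two finite sets of
\emph{labelled formulas} $(\varphi,k)$, $k\in V$. A valuation $v$ makes
$(\varphi,k)$ true if $v(\varphi)=k$. It satisfies $\Gamma\to\Delta$ if it makes
a member of $\Gamma$ false or a member of $\Delta$ true. We write
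$\Sigma\models S$ if every valuation satisfying all sequents in $\Sigma$
satisfies $S$, and we abbreviate $\{\varphi\}\times A$ to $\lab\varphi A$.

Both calculi of~\cite{Kam} have the axioms $(\varphi,k)\to(\varphi,k)$,
weakening on either side, the shifts
\[
\frac{\Gamma,(\varphi,k)\to\Delta}
     {\Gamma\to\Delta,\lab\varphi{(V\setminus\{k\})}}
\qquad\qquad
\frac{\Gamma\to\Delta,(\varphi,k)}{\Gamma,(\varphi,k')\to\Delta}
\]
and the rules of cut and resolution
\[
\frac{\Gamma\to\Delta,(\varphi,k)\qquad\Gamma,(\varphi,k)\to\Delta}
     {\Gamma\to\Delta}
\qquad\qquad
\frac{\Gamma\to\Delta,(\varphi,k)\qquad\Gamma\to\Delta',(\varphi,k')}
     {\Gamma\to\Delta,\Delta'}
\]
where $k\ne k'$. For $\psi=*(\varphi_1,\dots,\varphi_\ell)$, the calculus $\NA$
has in addition the \emph{table axioms}
$(\varphi_1,k_1),\dots,(\varphi_\ell,k_\ell)\to\lab\psi{*(\bar k)}$, whereas
$\NR$ has the rules
\begin{equation}\label{e:rule}
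\frac{\Gamma\to\Delta,(\varphi_j,k_j),\quad j=1,\dots,\ell}
     {\Gamma\to\Delta,\lab\psi{*(\bar k)}}
\end{equation}
Both calculi are sound. A \emph{derivation} is a sequence of sequents, and its
\emph{length} is their number. One weakening may add any number of labelled
formulas.

\begin{definition}
A \emph{problem} is a pair $(\Sigma,S)$ of a finite set of sequents, the
\emph{assumptions}, and a sequent. It is \emph{valid} if $\Sigma\models S$. We
denote by $\Phi$ the set of its subformulas. Its \emph{size} is $|\Phi|$ plus
the number of its sequents and of the occurrences of labelled formulas in them.

A derivation of $S$ from $\Sigma$ is \emph{analytic} if all its formulas are in
$\Phi$. It is \emph{normal} if it is an analytic $\NR$-derivation without cut,
in which resolution is applied only to formulas that occur labelled in
$\Sigma$.
\end{definition}

Thus, for $\Sigma=\emptyset$, a normal derivation has neither cut nor
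resolution. Rule~\eqref{e:rule} follows from a table axiom by weakenings and at
most $\ell$ cuts. Hence a normal derivation yields an analytic $\NA$-derivation
that is longer by at most a constant factor.

For a sequent $T=(\Gamma\to\Delta)$ put
\[
\Omega(T)=\Delta\cup\bigcup_{(\varphi,k)\in\Gamma}\lab\varphi{(V\setminus\{k\})},
\qquad
L_T(\varphi)=\{k:(\varphi,k)\notin\Omega(T)\}.
\]
A valuation $v$ falsifies $T$ if and only if $v(\varphi)\in L_T(\varphi)$ for
all $\varphi$.

Unrestricted assumptions can express arbitrary Boolean clauses, whatever the
tables are. We therefore make their form a parameter. A \emph{pattern} is a
non-empty sequent $\pi$ whose formulas are atoms $\xi_1,\dots,\xi_\ell$. Put
$K^\pi_j=V\setminus L_\pi(\xi_j)$. A valuation $v$ satisfies the substitution
instance $\pi(\varphi_1,\dots,\varphi_\ell)$ if and only if
$v(\varphi_j)\in K^\pi_j$ for some $j$.

\begin{definition}
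A \emph{fragment} $\cF=(\cK,\Pi)$ consists of a finite set $\Pi$ of patterns
and a family $\cK$ of subsets of $V$ that is closed under intersection and
contains $V$ and the tables of the nullary connectives. A problem $(\Sigma,S)$
\emph{belongs to} $\cF$ if all assumptions are instances of members of $\Pi$
and $L_S(\varphi)\in\cK$ for all $\varphi$.
\end{definition}

If $\cK$ is the power set of $V$, then $S$ is unrestricted. If also
$\Pi=\emptyset$, we have plain derivability of sequents. Every problem belongs
to some fragment.

Next, we associate with $\cF$ a set of relations on the set $\cV$ of non-empty
subsets of $V$.\footnote{This is a variant of the power structure of Feder and
Vardi~\cite{FV}. Unary connectives are treated separately, because the copying
argument of Lemma~\ref{l:formulas} needs two argument places.}
A \emph{shape} is a finite set $W$ of words in the unary connectives that
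contains the empty word $\eps$, and contains $w$ whenever it contains
$\diamond w$. A map $\sigma:W\to V$ is \emph{legal} if
$\sigma(\diamond w)\in\diamond(\sigma(w))$ for all $\diamond w\in W$. A
\emph{head} is either a connective of arity at least two or the symbol
$\bullet$, which stands for an atom and has arity $0$ and table $V$. The set
$\cL_\cF$ consists of the following relations, for all $K\in\cK$,
$\pi\in\Pi$, heads $*$, and shapes $W$.
\begin{itemize}
\item $R_K(X)$ holds if $X\subseteq K$.
\item $R_\pi(X_1,\dots,X_\ell)$ holds if $X_j\subseteq K^\pi_j$ for some $j$.
\item $R_{*,W}(X_1,\dots,X_\ell,(Y_w)_{w\in W})$ holds if for every
$\bar k\in\prod_jX_j$ there is a legal $\sigma$ with $\sigma(\eps)\in*(\bar k)$
and $\sigma(w)\in Y_w$ for all $w\in W$.
\end{itemize}
A \emph{polymorphism} of a set of relations is an operation that, applied
coordinatewise, preserves each of them.

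\begin{definition}
The fragment $\cF$ is \emph{tame} if $\cL_\cF$ has polymorphisms $f$ and $g$
satisfying the identities
\begin{equation}\label{e:wnu}
\begin{split}
&f(y,x,x)=f(x,y,x)=f(x,x,y)\\
&\qquad=g(y,x,x,x)=g(x,y,x,x)=g(x,x,y,x)=g(x,x,x,y).
\end{split}
\end{equation}
\end{definition}

These are the identities that characterize bounded width~\cite{BK,KKVW}. Let
$\Lambda_\cF(N)$ be the least number $\lambda$ such that every valid problem of
$\cF$ of size at most $N$ has a normal derivation of length at most $\lambda$.
All implicit constants may depend on the logic and the fragment.

\begin{theorem}[Strong completeness with optimal length]\label{t:main}
Fix a logic and a fragment $\cF$.
\begin{enumerate}
\item[(i)] For any set of sequents $\Sigma$, we have $\Sigma\models S$ if and
only if $S$ has a normal derivation from a finite subset of $\Sigma$. Every
valid problem of size $N$ has a normal derivation of length $2^{O(N)}$.
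\item[(ii)] If $\cF$ is tame, then $\Lambda_\cF(N)=O(N)$. Moreover,
$\Lambda_\cF(N)=o(N)$ only if $\Lambda_\cF$ is bounded.
\item[(iii)] If $\cF$ is not tame, then there is $c>0$ such that, for every
large $N$, some valid problem of $\cF$ of size at most $N$ has no analytic
derivation of length less than $2^{cN}$ in $\NA$ or in $\NR$. The formulas in
these problems have bounded length.
\item[(iv)] Tameness is decidable from the truth tables and $\cF$.
\end{enumerate}
\end{theorem}

Part~(i) contains the completeness and cut elimination theorems for $\NA$ and
$\NR$ and is essentially known, cf.~\cite{AK,AZ,BLZ}. The contribution of this
paper is (ii)--(iv). Parts~(ii) and~(iii) have the following immediate
consequence.

\begin{corollary}
If all valid problems of a fragment have analytic derivations of length
$2^{o(N)}$ in $\NA$ or in $\NR$, then they all have normal derivations of
length $O(N)$.
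\end{corollary}

\begin{example}
Suppose that the graphs $\{(\bar k,k):k\in*(\bar k)\}$ of all connectives, and
the sets of tuples satisfying the patterns, are closed under coordinatewise
minimum. Then $X\sqcap Y=\{\min(a,b):a\in X,\,b\in Y\}$ is a semilattice
polymorphism of $\cL_\cF$, and its iterates satisfy~\eqref{e:wnu}. With the
values written as $0,1$, this covers conjunction together with primal
implication~\cite{GN}, which differs from the classical one in that its entry
at $(0,0)$ is $\{0,1\}$.

In contrast, take addition modulo $2$ with unrestricted $S$. The conditions
$X+Y\subseteq U$, $U+Z\subseteq U'$, $U'\subseteq\{b\}$ define the triples
$X,Y,Z$ of singletons with sum $b$. So $g$ would act on singletons as an
idempotent affine operation with four equal coefficients, which is impossible
modulo $2$. This fragment is not tame.
\end{example}

For the proof of part~(i) we need the following observation.

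\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(a)] The sequents $T$ and $\to\Omega(T)$ are derivable from each other by
$O(1+|T|)$ shifts and weakenings, where $|T|$ is the number of labelled
formulas in $T$.
\item[(b)] The sequent $\to\Theta,\lab\varphi V$ follows from an axiom by a
shift and a weakening.
\item[(c)] Let $T\in\Sigma$. Suppose that for every $(\varphi,k)\in\Omega(T)$
some sequent $\to\Theta,(\varphi,k')$ with $k'\ne k$ has been derived. Then
$\to\Theta$ follows in $O(1+|T|)$ normal steps.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the first shift empties the antecedent of $T$. Conversely, the second
shift replaces each member of $\Omega(T)\setminus\Delta$ with a member of
$\Gamma$, and a weakening gives $T$. Part (b) is clear. For (c), derive
$\to\Theta,\Omega(T)$ and remove the members of $\Omega(T)\setminus\Theta$ by
resolutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
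The valuations form a closed subset of a power of $V$, and each sequent defines
a clopen set. By compactness and soundness, it suffices to consider a valid
problem. We derive $\to\Xi$ for all $\Xi$ with
$\Omega(S)\subseteq\Xi\subseteq\Phi\times V$, larger sets first. Put
$s(\varphi)=\{k:(\varphi,k)\notin\Xi\}$.

If some $s(\varphi)$ is empty, use Lemma~\ref{l:basic}(b). If
$*(\bar k)\cap s(\psi)=\emptyset$ for some
$\psi=*(\varphi_1,\dots,\varphi_\ell)\in\Phi$ and
$\bar k\in\prod_js(\varphi_j)$, apply~\eqref{e:rule} to the sequents
$\to\Xi,(\varphi_j,k_j)$. Otherwise, induction on formulas gives a valuation
with $v(\varphi)\in s(\varphi)$ on $\Phi$. It falsifies $S$, and hence some
$T\in\Sigma$. Apply Lemma~\ref{l:basic}(c) to the sequents
$\to\Xi,(\varphi,v(\varphi))$.

There are at most $2^{nN}$ sets $\Xi$, and $S$ follows from $\to\Omega(S)$.
\end{proof}

\section{Constructing derivations of linear length}
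\label{s:upper}

An \emph{instance} consists of finitely many variables $x$ with finite domains
$D(x)$ and finitely many \emph{constraints} $C=(x_1,\dots,x_r;R)$, where
$R\subseteq\prod_iD(x_i)$. A variable may occupy several positions. The
instance is \emph{arc consistent} if the domains are non-empty and every $R$
projects onto each of its factors.

A \emph{step} $(C,i,j)$, $i\ne j$, leads from $x_i$ to $x_j$, and its relation
is the projection of $R$ to the positions $i,j$. A \emph{path} is a sequence of
consecutive steps, and its relation is the composition of theirs. We write
$p+q$ for concatenation, $-p$ for the reversed path, and $A+p$ for the image of
$A$ under the relation of $p$. An arc consistent instance is \emph{weakly
consistent} if, for all closed paths $p,q$ at a variable $x$ and all non-empty
$A\subseteq D(x)$,
\[
A+p+q=A\quad\text{implies}\quad A\cap(A+p)\ne\emptyset .
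\]

\begin{theorem}[Brady {\cite[Section~3.15]{Bra}}]\label{t:brady}
Let $\mathbf A$ be a finite idempotent algebra of bounded width, that is, one
with term operations satisfying~\eqref{e:wnu}. Every weakly consistent instance
whose domains and relations are subalgebras of powers of $\mathbf A$ has a
solution.\footnote{Repeated variables in a constraint can be replaced by copies
joined by equality constraints. This preserves weak consistency.}
\end{theorem}

We need it for relations that are not closed under the operations,
cf.~\cite[Section~3]{Bra19} for the same closure argument with other notions of
consistency.

\begin{lemma}\label{l:transfer}
Let $\cF$ be tame, and let $I$ be a weakly consistent instance whose domains
are subsets of $\cV$. Suppose that the relation $R_C$ of each constraint $C$ is
included in some $\widehat R_C\in\cL_\cF$. Then some assignment with values in
$\cV$ satisfies all the relations $\widehat R_C$.
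\end{lemma}

\begin{proof}
Put $h(X)=f(X,X,X)=g(X,X,X,X)$, and choose $r\ge1$ such that $e=h^r$ satisfies
$e\circ e=e$. The polymorphisms $h^{2r-1}\circ f$ and $h^{2r-1}\circ g$ make
$e(\cV)$ an idempotent algebra satisfying~\eqref{e:wnu}. Let $I'$ result from
$I$ by replacing each domain and each relation with the subalgebra generated by
its image under $e$. The new relations are still included in the
$\widehat R_C$. Since projection commutes with generation, $I'$ is arc
consistent. By Theorem~\ref{t:brady}, it suffices to show that it is weakly
consistent.

Let $p,q$ be closed paths at $x$. Let $u$ be a positive multiple of $p+q$ whose
relation in $I$ equals its own square. For $a\in D(x)$, the non-empty set
$B=\{a\}+u$ satisfies $B+u=B$. As $u$ begins with $p$, we get
$B\cap(B+p)\ne\emptyset$. Thus, in $I$, every $a\in D(x)$ has the property
\[
\text{there are $b,c$ such that $u$ relates $a$ to both $b$ and $c$, and $p$
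relates $b$ to $c$.}
\]
In $I'$, the elements with this property form a subalgebra that includes
$e(D(x))$, so they form the whole domain of $x$. Now, if $A+p+q=A$ in $I'$ and
$a\in A$, then $b,c\in A$ and $c\in A+p$.
\end{proof}

For the rest of this section, $(\Sigma,S)$ is a valid problem of size $N$ of a
tame fragment. For each assumption we fix a presentation as an instance of a
member of $\Pi$. All derivations are normal. A sequent is \emph{available} if it
has been derived or is a weakening of a derived one.

\begin{lemma}\label{l:local}
Let the sequents $\to\Theta,\lab{\varphi_j}{A_j}$, $j=1,\dots,\ell$, be
available.
\begin{enumerate}
\item[(a)] If $\psi=*(\varphi_1,\dots,\varphi_\ell)\in\Phi$, then
$\to\Theta,\lab\psi{*(A_1,\dots,A_\ell)}$ follows in $O(1)$ steps.
\item[(b)] If $\pi(\varphi_1,\dots,\varphi_\ell)\in\Sigma$ and
$A_j\cap K^\pi_j=\emptyset$ for all $j$, then $\to\Theta$ follows in $O(1)$
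steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta'$ be the required succedent. We derive $\to\Xi$ for the at most
$2^{n\ell}$ sets $\Xi$ between $\Theta'$ and
$\Theta'\cup\bigcup_j\lab{\varphi_j}{A_j}$, larger sets first. If $\Xi$
includes some $\lab{\varphi_j}{A_j}$, use weakening. Otherwise choose
$k_j\in A_j$ with $(\varphi_j,k_j)\notin\Xi$, and apply~\eqref{e:rule} or
Lemma~\ref{l:basic}(c), respectively, to the sequents
$\to\Xi,(\varphi_j,k_j)$.
\end{proof}

Given sets $D(\varphi)\subseteq L_S(\varphi)$, let $J(D)$ be the instance with
the variables $\Phi$, these domains, and the following constraints.
\begin{itemize}
\item For $\psi=*(\varphi_1,\dots,\varphi_\ell)\in\Phi$, $\ell\ge0$, there is a
constraint with \emph{arguments} $\varphi_1,\dots,\varphi_\ell$ and
\emph{output} $\psi$. It allows the tuples $(\bar k,k)$ from the domains with
$k\in*(\bar k)$.
\item For an assumption $\pi(\varphi_1,\dots,\varphi_\ell)$, there is a
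constraint with arguments $\varphi_1,\dots,\varphi_\ell$ and no output. It
allows the tuples $\bar k$ from the domains with $k_j\in K^\pi_j$ for some $j$.
\end{itemize}

\begin{lemma}\label{l:notweak}
The instance $J(D)$ is not weakly consistent.
\end{lemma}

\begin{proof}
Suppose that it is. Call a formula a \emph{root} if it does not begin with a
unary connective. Every formula is uniquely of the form $w\rho$, where $\rho$
is a root and $w$ is a word in the unary connectives. For a root $\rho\in\Phi$,
the set $W_\rho=\{w:w\rho\in\Phi\}$ is a shape.

Merge the constraints with outputs $w\rho$, $w\in W_\rho$, into one constraint
on the arguments of $\rho$ and the formulas $w\rho$. It allows the tuples
$(\bar k,\sigma)$ from the domains such that $\sigma$ is legal and, if $\rho$
has a main connective $*$, $\sigma(\eps)\in*(\bar k)$. When the argument
positions of $\rho$ are regarded as distinct variables, the merged constraints
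form a tree. By arc consistency, any consistent choice of values along a simple
path of this tree extends to the whole tree. Hence the new instance is arc
consistent, and each of its steps has the same relation as a path of $J(D)$
with the same ends. So it is weakly consistent, and it remains so when we add
the unary constraints $(\varphi;D(\varphi))$.

Identify $k$ with $\{k\}\in\cV$. The merged relation of $\rho$ is included in
$R_{*,W_\rho}$, with the head $\bullet$ if $\rho$ is an atom or a nullary
connective. The relation of an assumption is included in $R_\pi$. The added
constraint on $\varphi$ is included in $R_K$, where $K$ is $L_S(\varphi)$,
intersected with the table of $\varphi$ if $\varphi$ is a nullary connective.

Lemma~\ref{l:transfer} gives $s:\Phi\to\cV$ satisfying all these relations.
Treating the roots in order of length, and using $R_{*,W_\rho}$ to choose the
values of all formulas $w\rho$ at once, we obtain a valuation with
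$v(\varphi)\in s(\varphi)$ on $\Phi$. It satisfies $\Sigma$ and falsifies $S$,
a contradiction.
\end{proof}

We shall shrink the domains until one of them is empty. Along with $D$ we keep
a set $P\subseteq\Phi\times V$ such that
\begin{align}
&\to P,\lab\varphi{D(\varphi)}\ \text{ is available}
&&\text{for all }\varphi\in\Phi,\label{e:i1}\\
&\lab\psi{\bigl(*(D(\varphi_1),\dots,D(\varphi_\ell))\setminus D(\psi)\bigr)}
\subseteq P
&&\text{for all }\psi=*(\varphi_1,\dots,\varphi_\ell)\in\Phi.\label{e:i2}
\end{align}
To \emph{exclude} a non-empty set $E\subseteq D(z)$ at a formula $z$ is to
remove $E$ from $D(z)$ and to add $\lab zE$ to $P$. This
preserves~\eqref{e:i1} and~\eqref{e:i2} without any inference. The exclusion is
\emph{justified at cost} $c$ if, with $P$ and $D$ as before the exclusion,
$\to P$ follows in $c$ steps from $\to P,\lab zE$ and the
sequents~\eqref{e:i1}.

Lemma~\ref{l:local}, together with~\eqref{e:i1} and~\eqref{e:i2}, gives the
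following.
\begin{itemize}
\item[$(\dagger)$] Let a constraint of $J(D)$ have the arguments $\varphi_j$,
and let $A_j\subseteq D(\varphi_j)$ and $\Theta\supseteq P$. Suppose that
$\to\Theta,\lab{\varphi_j}{A_j}$ is available whenever $A_j\ne D(\varphi_j)$.
Let $R'$ be the set of allowed tuples whose arguments lie in $\prod_jA_j$. If
$R'=\emptyset$, then $\to\Theta$ follows in $O(1)$ steps. If the constraint has
an output $\psi$, and $B$ is the set of its values in $R'$, then
$\to\Theta,\lab\psi B$ follows in $O(1)$ steps.
\end{itemize}

Without cut, information passes only from arguments to outputs. The next lemma
shows that a closed path can nevertheless be followed, provided that it does
not go below its starting point.

\begin{lemma}\label{l:cycle}
Let $J(D)$ be arc consistent, and let $p$ be a closed path of length $m$ at $z$
that visits no proper subformula of $z$. If $\emptyset\ne E\subseteq D(z)$ and
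$E\cap(E+p)=\emptyset$, then the exclusion of $E$ at $z$ is justified at cost
$O(m)$.
\end{lemma}

\begin{proof}
A step goes \emph{up} if it leads from an argument to the output, \emph{down}
if it leads from the output to an argument, and \emph{across} otherwise. An up
step followed by a down step uses a single constraint, since a formula is the
output of at most one. Replace such a pair by the step across between its two
argument positions, or delete it if these coincide. This can only shrink the
relation of $p$; in the second case we use arc consistency. So we may assume
that $p$ contains no such pair.

The path is non-empty, because $E\cap(E+p)=\emptyset$. By the hypothesis on
subformulas, it does not begin with a down step or end with an up step. Hence
it is a concatenation of \emph{segments}, each consisting of zero or more up
steps, one step across, and zero or more down steps.

Attach to each point of $p$ the image of $E$ under the preceding part of $p$.
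Suppose that a segment begins at $y$ with the set $B$, and that
$\to P,\lab yB$ is available. For the first segment this is the given sequent.
Applying $(\dagger)$ to the up steps, we obtain $\to P,\lab{y_0}{B_0}$ at the
beginning of the step across. Let $(y_1,B_1),\dots,(y_t,B_t)$ be the remaining
points of the segment, with their sets. Put $\Theta=P$ if this is the last
segment, and $\Theta=P\cup\lab{y_t}{B_t}$ otherwise. We derive
\begin{equation}\label{e:back}
\to\Theta,\lab{y_i}{(D(y_i)\setminus B_i)}
\end{equation}
for $i=t,t-1,\dots,1$.

For $i=t$, this is~\eqref{e:i1}, except in the last segment. There it is a
weakening of $\to P,\lab zE$, since $B_t=E+p$ is disjoint from $E$. For $i<t$,
consider the down step from $y_i$ to $y_{i+1}$. An allowed tuple whose argument
at that position is outside $B_{i+1}$ has its output outside $B_i$. So
$(\dagger)$ and a weakening lead from~\eqref{e:back} for $i+1$
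to~\eqref{e:back} for $i$.

Finally, no allowed tuple has values in $B_0$ and in $D(y_1)\setminus B_1$ at
the two positions of the step across. Hence $(\dagger)$ gives $\to\Theta$. This
is the sequent needed for the next segment or, at the end, $\to P$. Each step
of $p$ has cost $O(1)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}(ii)]
Start with $P=\Omega(S)$ and $D=L_S$. Then~\eqref{e:i2} holds, and
Lemma~\ref{l:basic}(b) gives~\eqref{e:i1} in $O(N)$ steps. While all domains
are non-empty, make the first applicable move below.

\emph{Move 1.} For some $\psi=*(\varphi_1,\dots,\varphi_\ell)\in\Phi$, the set
$D(\psi)$ is not included in $*(D(\varphi_1),\dots,D(\varphi_\ell))$. Replace
$D(\psi)$ by the intersection of the two sets. This preserves~\eqref{e:i2}, and
$(\dagger)$ restores~\eqref{e:i1} in $O(1)$ steps.

\emph{Move 2.} For some argument position of a constraint, occupied by
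$\varphi$, a value $a\in D(\varphi)$ occurs there in no allowed tuple. Exclude
$\{a\}$ at $\varphi$. By $(\dagger)$, this is justified at cost $O(1)$.

\emph{Move 3.} Otherwise $J(D)$ is arc consistent. Consider the directed graph
on the pairs $(y,B)$, $\emptyset\ne B\subseteq D(y)$, with an arc from $(y,B)$
to $(y',B+e)$ for each step $e$ from $y$ to $y'$.\footnote{This graph
generalizes the implication graph of a 2-CNF~\cite{APT}, and is a standard tool
in the theory of bounded width, cf.~\cite{Bra}.}
By Lemma~\ref{l:notweak}, there are pairs $(x,A)$ and $(x,A')$ with
$A\cap A'=\emptyset$, each reachable from the other. Take shortest routes in
both directions. Let $m$ be their total length and $Z$ the set of pairs on
them. A shortest route repeats no pair, so $m\le2|Z|$. Choose $(z,E)\in Z$ with
the formula $z$ as short as possible, and exclude $E$ at $z$.

To justify this, follow the two routes from $(z,E)$. They give paths $r,r'$ of
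length at most $m$ from $z$ to $x$ with $E+r=A$ and $E+r'=A'$. Since
$A\cap A'=\emptyset$, we have $E\cap(E+r-r')=\emptyset$. By the choice of $z$,
Lemma~\ref{l:cycle} applies to $r-r'$, and the cost is $O(m)=O(|Z|)$.

We claim that the sets $Z$ used in different moves are disjoint. Call $(y,B)$
\emph{dead} if $B$ is disjoint from the current $D(y)$. A dead pair stays dead,
and the pairs of $Z$ are not dead when $Z$ is chosen. Consider the next
application of Move~3. At that time the instance is again arc consistent, and
its relations are subsets of the former ones. So an arc of the former graph
leads from a pair that is not dead to another such pair. Every pair of $Z$
reaches the dead pair $(z,E)$ in that graph. Hence all of them are dead, and
the claim follows.

It follows that the sets $Z$ have total size at most $2^n|\Phi|$. Also, there
are at most $n|\Phi|$ moves, since each shrinks a domain. So the moves and
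their justifications have total cost $O(N)$.

At the end some domain is empty, and~\eqref{e:i1} gives $\to P$ for the final
$P$. None of the sequents~\eqref{e:i1} depends on a justification. We may
therefore append the justifications in reverse order, which gives
$\to\Omega(S)$. Lemma~\ref{l:basic}(a) then gives $S$.
\end{proof}

\section{Replacing linear equations with sequents}
\label{s:lower}

In this section $\cF$ is not tame. There are only finitely many pairs $f,g$ of
operations of arities $3$ and $4$ on $\cV$. Hence some finite
$\cL_0\subseteq\cL_\cF$ has no polymorphisms satisfying~\eqref{e:wnu}. We may
assume that $R_{\bullet,\{\eps\}}\in\cL_0$.

We use the known fact that a language without bounded width pp-constructs
linear equations. It follows from~\cite{KKVW,LVZ} and
\cite[Corollary~3.10]{BOP}; see also the survey~\cite{BKW}.

\begin{theorem}\label{t:count}
Let $\cL_0$ be a finite set of relations on a finite set $\cV$ with no
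polymorphisms satisfying~\eqref{e:wnu}. Then there are a prime $p$, a number
$d$, maps $\eta:\mathbb Z_p\to\cV^d$ and $\theta:\cV^d\to\mathbb Z_p$, and
ternary relations $E_b$ on $\cV^d$, $b\in\mathbb Z_p$, such that
\[
x+y+z=b\ \Rightarrow\ E_b(\eta x,\eta y,\eta z),
\qquad
E_b(X,Y,Z)\ \Rightarrow\ \theta X+\theta Y+\theta Z=b .
\]
As a $3d$-ary relation on $\cV$, each $E_b$ is defined by an existentially
quantified conjunction of equalities and relations from $\cL_0$.
\end{theorem}

We also need systems that are far from solvable. The next lemma is standard,
cf.~\cite{BW,BOT}, and is proved in the appendix.

\begin{lemma}\label{l:system}
There is $\gamma>0$ such that, for every large $m$, some system of equations
$x+y+z=b$ over $\mathbb Z_p$ in $m$ unknowns, with three distinct unknowns in
each equation, has the following properties.
\begin{enumerate}
\item[(a)] Every unknown occurs in $O(1)$ equations.
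\item[(b)] Every assignment violates at least $m$ equations.
\item[(c)] For any $s\le\gamma m$ equations, at least $s/2$ unknowns occur in
exactly one of them.
\end{enumerate}
\end{lemma}

Fix such a system, and form an instance $I$ with all domains $\cV$ as follows.
Take $d$ variables for each unknown. For each equation take a copy of the
definition of $E_b$, with new variables for the quantified ones, and keep
equalities as constraints. Finally, put the trivially true constraint
$R_{\bullet,\{\eps\}}$ on every variable. Then $I$ has $O(m)$ variables, each
in $O(1)$ constraints. By (b) and the property of $\theta$, every assignment
violates at least $m$ constraints of $I$.

An assignment $\alpha$ to the unknowns induces an assignment $s_\alpha$ to the
variables of $I$. On the variables of the unknowns we use $\eta$. On the new
variables of an equation satisfied by $\alpha$ we use witnesses that depend
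only on the values of its three unknowns. All other variables get the value
$V$. Thus $s_\alpha$ satisfies the constraints of every equation that $\alpha$
satisfies.

In $I$, a variable may be the output of several constraints, and there may be
cycles. We first unfold $I$ into an acyclic object.

\begin{definition}
A \emph{network} consists of a sequence of blocks and a set of conditions. A
\emph{block} $b$ has a head $*$, a shape $W$, its own \emph{nodes} $b_w$,
$w\in W$, and \emph{inputs} $u_1,\dots,u_\ell$, which are nodes of earlier
blocks. Here $\ell$ is the arity of $*$. A \emph{run} is a map $v$ from nodes
to $V$ such that, for every block, $w\mapsto v(b_w)$ is legal and
$v(b_\eps)\in*(v(u_1),\dots,v(u_\ell))$. A \emph{condition} has one of the
forms ``$v(u)\in K$'', where $K\in\cK$, and ``$v(u_j)\in K^\pi_j$ for some
$j$'', where $\pi\in\Pi$.
\end{definition}

We build a network in $\tau$ rounds, where the constant $\tau$ is chosen below.
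With each variable $y$ of $I$ we associate sets of nodes
$\emptyset=Q_0(y)\subseteq\dots\subseteq Q_\tau(y)$. Round $t$ makes the
following additions.
\begin{itemize}
\item For a constraint $x=y$, add $Q_{t-1}(x)$ to $Q_t(y)$ and $Q_{t-1}(y)$ to
$Q_t(x)$.
\item For a constraint $R_{*,W}(x_1,\dots,x_\ell,(y_w)_w)$ and each tuple
$\bar u\in\prod_jQ_{t-1}(x_j)$, create a new block $b$ with head $*$, shape
$W$, and inputs $\bar u$. Add $b_w$ to $Q_t(y_w)$ for all $w\in W$.
\end{itemize}
For a constraint $R_K(x)$, impose the condition $v(u)\in K$ on every
$u\in Q_\tau(x)$. For a constraint $R_\pi(x_1,\dots,x_\ell)$, impose the
condition of $\pi$ on every tuple in $\prod_jQ_\tau(x_j)$.

Since $\tau$ and the degrees in $I$ are bounded, each $Q_\tau(y)$ has $O(1)$
elements, and each node lies in $O(1)$ of these sets. Consequently, there are
$O(m)$ nodes and conditions, and a non-empty tuple of nodes is the input tuple
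of $O(1)$ blocks.

\begin{lemma}\label{l:network}
For a sufficiently large $\tau$, independent of $m$, the following hold.
\begin{enumerate}
\item[(a)] No run satisfies all conditions.
\item[(b)] There are runs $v_\alpha$ such that, for each node $u$, the value
$v_\alpha(u)$ depends on a fixed set of $O(1)$ unknowns. For each condition
there are $O(1)$ equations such that $v_\alpha$ satisfies the condition
whenever $\alpha$ satisfies them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v$ be a run satisfying all conditions, and put $s_t(y)=v(Q_t(y))$. For
$t\ge1$ these sets are non-empty, owing to the trivial constraints. By the
conditions, $s_t$ satisfies all constraints $R_K$ and $R_\pi$. By the
construction of round $t+1$, it satisfies any other constraint on whose
variables $s_t$ and $s_{t+1}$ agree.

The sets $s_t(y)$ increase with $t$, so each changes at most $n$ times. Hence,
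for some $t$ with $1\le t<\tau$, the assignments $s_t$ and $s_{t+1}$ differ on
at most a fraction $n/(\tau-1)$ of the variables. If $\tau$ is large, this
$s_t$ violates fewer than $m$ constraints, a contradiction.

(b) Define $v_\alpha$ block by block. Let $b$ be created for
$R_{*,W}(\bar x,(y_w)_w)$, with inputs $\bar u$. List, in a fixed order, the
legal $\sigma$ with $\sigma(\eps)\in*(v_\alpha(\bar u))$. Take the first one
with $\sigma(w)\in s_\alpha(y_w)$ for all $w$ or, if there is none, the first
one on the list. Put $v_\alpha(b_w)=\sigma(w)$. This is a run, and each value
depends on $O(1)$ unknowns, because there are only $\tau$ rounds.

By induction on $t$, for each $u\in Q_t(y)$ there are $O(1)$ equations that
guarantee $v_\alpha(u)\in s_\alpha(y)$. Indeed, take the equation, if any, of
the constraint that put $u$ into $Q_t(y)$, together with the equations for the
memberships of the previous round that were used. For a condition, take these
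equations for its nodes and the equation of the constraint that imposed it.
\end{proof}

A network is not yet a set of formulas: two blocks with the same head and
inputs may choose different values, while a formula has only one value. We
separate such blocks by distributing copies of their inputs at random, in the
spirit of the large girth construction in~\cite{FV}.

\begin{lemma}\label{l:formulas}
There are pairwise disjoint sets $F(u)$, one for each node $u$, each consisting
of $O(1)$ formulas of bounded length, with the following properties.
\begin{enumerate}
\item[(a)] Their union is closed under subformulas. For every run $v$, the map
that gives the value $v(u)$ to all formulas of $F(u)$ respects the tables.
\item[(b)] For every valuation $v'$ there is a run $v$ with $v(u)\in v'(F(u))$
for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa\ge1$ bound the number of blocks with the same non-empty input
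tuple, let $r\ge2$ bound the arities of the heads, and let $\omega$ bound the
sizes of the shapes in $\cL_0$. Put $\delta_0=1$ and
$\delta_{t+1}=\delta_t^{\,r}/(2\kappa n^\omega)$. We first observe that a
sufficiently large constant $M\ge2\kappa$ has the following property.
\begin{itemize}
\item[$(\ddagger)$] If $2\le\ell\le r$ and $F_1,\dots,F_\ell$ are finite sets
of size at least $M$, then $\prod_jF_j$ has a partition into $\kappa$ parts
such that, whenever $U_j\subseteq F_j$ and $|U_j|\ge\delta_\tau|F_j|$ for all
$j$, every part contains at least a fraction $1/(2\kappa)$ of $\prod_jU_j$.
\end{itemize}
Indeed, let $a=\max_j|F_j|$. Since $\ell\ge2$, we have
$|\prod_jU_j|\ge\delta_\tau^{\,r}aM$. By Chernoff's inequality, a random
partition fails with probability at most
$\kappa\,2^{ra}\exp(-\delta_\tau^{\,r}aM/(8\kappa))$, which is less than $1$
for large $M$.

For each block $b$ we define a set $F(b_\eps)$ of at least $M$ roots, and put
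$F(b_w)=\{w\rho:\rho\in F(b_\eps)\}$. A block with head $\bullet$ gets $M$ new
atoms. For a non-empty input tuple $\bar u$, fix one partition of
$\prod_jF(u_j)$ as in $(\ddagger)$, and give different parts to the different
blocks with these inputs. If such a block $b$ has head $*$, then $F(b_\eps)$
consists of the formulas $*(\bar\varphi)$ with $\bar\varphi$ in its part. There
are at least $M^2/(2\kappa)\ge M$ of them.

All sizes and lengths are bounded, because $\tau$ is. By induction on formulas,
a formula $w\rho$ lies in at most one $F(u)$: an atom determines its block,
while the arguments of a compound root determine the input tuple and the part.
Now (a) is immediate.

For (b), we choose subsets $U(u)\subseteq F(u)$ on which $v'$ is constant, with
$|U(u)|\ge\delta_t|F(u)|$ for the nodes created in round $t$. For a block $b$
of round $t$, consider the roots in $F(b_\eps)$ whose arguments lie in the sets
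$U(u_j)$. They form at least a fraction $\delta_{t-1}^{\,r}/(2\kappa)$ of
$F(b_\eps)$, by $(\ddagger)$ or, for the head $\bullet$, trivially. Keep those
for which the vector $(v'(w\rho))_{w\in W}$ takes its most frequent value. They
form at least a fraction $\delta_t$ of $F(b_\eps)$. Let $U(b_w)$ consist of the
corresponding formulas $w\rho$. The values of $v'$ on the sets $U(u)$ form a
run, as any one of the kept roots shows for its block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(iii)]
Let $S$ have the empty antecedent, and let its succedent be the union of the
sets $\lab\varphi{(V\setminus K)}$ over all conditions $v(u)\in K$ and all
$\varphi\in F(u)$. For each condition of a pattern $\pi$ on $\bar u$, put into
$\Sigma$ all sequents $\pi(\bar\varphi)$ with $\bar\varphi\in\prod_jF(u_j)$.
This problem belongs to $\cF$ and has size $O(m)$. It is valid: by
Lemma~\ref{l:formulas}(b), a valuation satisfying $\Sigma$ and falsifying $S$
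would give a run contradicting Lemma~\ref{l:network}(a).

Regard the members of $\Phi\times V$ as Boolean variables, and sequents as
clauses. Let $G$ consist of the clauses saying that each $\varphi\in\Phi$ has
exactly one value, the table axioms for the formulas in $\Phi$, the
assumptions, and the unit clauses negating the members of $\Omega(S)$. Then $G$
has $O(m)$ variables and clauses of bounded width.

Suppose that $S$ has an analytic derivation of length $\lambda$ from $\Sigma$
in either calculus, and continue it to $\to\Omega(S)$. Apart from weakening,
every inference acts on $O(1)$ variables and is sound in the presence of $O(1)$
clauses of $G$. So it is simulated by $O(1)$ steps of Boolean resolution, with
tautologies omitted and clauses replaced by subclauses as usual. Resolving the
last clause with the unit clauses, we obtain a resolution refutation of $G$ of
length $\lambda'=O(\lambda+m)$.

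By~\cite{BW}, a set of clauses of width at most $w_0$ in $\nu$ variables that
has a resolution refutation of length $\lambda'$ has one of width
$w_0+O(\sqrt{\nu\log\lambda'})$. It therefore suffices to show that every
refutation of $G$ has width $\Omega(m)$. We use the expansion argument
of~\cite{BW}.

Through the run $v_\alpha$ and Lemma~\ref{l:formulas}(a), each $\alpha$ gives
truth values to the Boolean variables, and each of these depends on $O(1)$
unknowns. For a clause $C$, let $\mu(C)$ be the least size of a set of
equations all of whose solutions make $C$ true. It is defined, because the whole
system has no solution. The measure of a resolvent is at most the sum of the
measures of its premises. By Lemma~\ref{l:network}(b), $\mu$ is $O(1)$ on $G$.
By Lemma~\ref{l:system}(c) and induction, any set of at most $\gamma m$
equations is solvable, so the empty clause has measure greater than $\gamma m$.
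Hence, for large $m$, every refutation contains a clause $C$ with
$\gamma m/2<\mu(C)\le\gamma m$.

Let $\mathcal E$ be a smallest set of equations for $C$. Let the unknown $x$
occur in exactly one equation $e$ of $\mathcal E$. By minimality, some solution
$\alpha$ of $\mathcal E\setminus\{e\}$ makes $C$ false. Changing $\alpha(x)$ so
as to satisfy $e$ makes $C$ true. Thus some variable of $C$ depends on $x$.
There are at least $\gamma m/4$ such unknowns, so $C$ has width $\Omega(m)$.

We conclude that $\lambda=2^{\Omega(m)}$. For a given $N$, take $m$ to be a
sufficiently small constant fraction of $N$.
\end{proof}

\appendix
\section{Remaining proofs}

\subsection{Decidability}

\begin{proof}[Proof of Theorem~\ref{t:main}(iv)]
There are finitely many candidates $f,g$ and finitely many relations $R_K$ and
$R_\pi$. So it suffices to decide whether a given $r$-ary operation $h$
preserves all relations $R_{*,W}$. This is a product construction for tree
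automata, cf.~\cite{BGKW} for automata on words.

For $\bar Y=(Y_w)_{w\in W}$, let $H(\bar Y)$ be the set of values
$\sigma(\eps)$ of the legal $\sigma$ with $\sigma(w)\in Y_w$ for all $w$. Then
$R_{*,W}(\bar X,\bar Y)$ holds if and only if $H(\bar Y)$ meets $*(\bar k)$ for
every $\bar k\in\prod_jX_j$. Hence it suffices to compute the finite set of all
tuples
\[
\bigl(H(\bar Y_1),\dots,H(\bar Y_r),H(h(\bar Y_1,\dots,\bar Y_r))\bigr),
\]
where $\bar Y_1,\dots,\bar Y_r$ have a common shape. With
$\bar Y^\diamond=(Y_{w\diamond})_w$, we have
\[
H(\bar Y)=\{k\in Y_\eps:\ \diamond(k)\cap H(\bar Y^\diamond)\ne\emptyset
\text{ for every one-letter word }\diamond\in W\}.
\]
So a tuple is determined by the $r$ entries at $\eps$ and by one tuple for each
$\diamond\in W$, and these can be chosen independently. The required set is
therefore the closure of the empty set under finitely many explicit rules.
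\end{proof}

\subsection{Optimality of the linear bound}

\begin{proof}[Proof of the second assertion of Theorem~\ref{t:main}(ii)]
Take a shortest normal derivation, of length $\lambda$, for a valid problem of
$\cF$. Call a formula \emph{active} if it occurs labelled in an axiom or in an
assumption that is used, or is displayed in an inference other than weakening.
There are $O(\lambda)$ active formulas. Discard the unused assumptions, and
delete the inactive labelled formulas throughout the derivation. Replace each
active formula that is never introduced by~\eqref{e:rule} with a new atom, and
rebuild the other active formulas from their arguments, which are active.

The result is a derivation for a problem of $\cF$ of size at most $C\lambda$,
for a constant $C$. This problem is valid by soundness. The inverse
substitution and one weakening turn any normal derivation for it into one for
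the original problem. Hence $\Lambda_\cF(C\lambda)\ge\lambda-1$. If
$\Lambda_\cF$ is unbounded, this holds for arbitrarily large $\lambda$.
\end{proof}

\subsection{Random equations}

\begin{proof}[Proof of Lemma~\ref{l:system}]
Fix an integer $a>\max(8,8\ln p)$, and choose $am$ equations independently and
uniformly. A fixed assignment violates each with probability at least $1/2$. By
Hoeffding's inequality, the probability that some assignment violates fewer
than $am/4$ equations is at most $p^me^{-am/8}=o(1)$.

The probability that some $s$ equations involve at most
$t=\lfloor7s/4\rfloor$ unknowns is at most
\[
\binom{am}{s}\binom mt\Bigl(\frac tm\Bigr)^{3s}
\le\Bigl(C\Bigl(\frac sm\Bigr)^{1/4}\Bigr)^s,
\]
where $C$ depends only on $a$. For small $\gamma$, the sum over
$1\le s\le\gamma m$ is $o(1)$. If $s$ equations involve more than $7s/4$
unknowns, then at least $2\cdot7s/4-3s=s/2$ of these occur only once.

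Finally, delete every equation that has an unknown occurring in more than
$144a$ other equations. By Markov's inequality, a given equation is deleted
with probability at most $3\cdot3a/(144a)=1/16$. So, with probability at least
$1/2$, at most $am/8$ equations are deleted. With positive probability, the
remaining system satisfies (a), (b), and (c).
\end{proof}

\end{document}
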